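# A Bin Packing Proof That Placing Interdependent NFV Middleboxes Is NP-Hard

Claude

*Autonomous unpublished manuscript*

***Abstract*—Virtual middleboxes can change the rate of the traffic they process, and some must be applied before others. Ma, Sandoval, Beltran, Pan, and Pissinou showed, by reduction from Clique, that a minimum cost placement of a partially-ordered middlebox set on a predetermined path is NP-hard to find. We give a simpler reduction, from unary Bin Packing. A bin becomes a node, and an item becomes a chain of middleboxes that expands the traffic and then restores it. The verification consists of one observation: a link carries extra traffic exactly when it cuts a chain. The proof gives the full theorem, and shows that it holds even for disjoint chains, traffic changing ratios 2 and 1/2, identical nodes, and identical links whose weight equals their load. We also give a short proof of the companion theorem for non-ordered middleboxes without a predetermined path.**

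***Index Terms*—NFV, middlebox, NP-hardness, bin packing**

## I. INTRODUCTION

Under network function virtualization (NFV), a middlebox is software, and an operator may run it at any node with a free server. The choice of node affects the network load. A middlebox that expands a flow burdens every link after it, and one that compresses the flow relieves those links. Dependencies limit the choice, since a decoder, for instance, cannot precede its encoder. Ma et al. [1] capture these effects in the Traffic Aware Placement of Interdependent Middleboxes (TAPIM) problem. On a predetermined path, they give optimal algorithms for non-ordered and totally-ordered middlebox sets, and show that the partially-ordered case is NP-hard [1, Theorem 2].

A small example shows where the hardness comes from. Suppose that an encoder doubles the traffic rate and a decoder halves it. In a chain of two encoders followed by two decoders, a unit flow has the successive rates $1,2,4,2,1$. If the whole chain sits on one node, no link notices it. If the chain is split, a link between the parts carries extra traffic.

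Now take a path of two nodes, each with room for six middleboxes. Three such chains of lengths 2, 4, and 6 can all be kept whole, and the link then carries rate 1. Three chains of length 4 need the same total space, but one of them must be split, and the rate rises. Avoiding extra traffic is thus a bin packing problem.

This paper turns the example into a proof. It makes three contributions.

1) We prove the theorem of [1] for partially-ordered sets on a predetermined path, with no distinguished link, no instance-dependent ratios, and no counting argument. The hard instances use only disjoint chains.

2) We draw further consequences for disjoint chains on a predetermined path. In particular, when the ratios are arbitrary positive rationals, no polynomial-time algorithm approximates the minimum cost within a factor $2^{|M|}$ unless P = NP, where $|M|$ is the number of middleboxes.

3) For non-ordered sets without a predetermined path, we show that the Hamiltonian Cycle reduction of [1, Theorem 3] can be carried out on the input graph itself.

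Section II reviews earlier work, and Section III states the problem. Section IV contains the main proof and its consequences. Section V treats the case without a predetermined path, and Section VI concludes.

## II. RELATED WORKS

TAPIM was formulated in [1], and an extended treatment appeared in [2]. The reduction in [1] creates a middlebox for each vertex and each edge of a graph, makes each edge depend on its endpoints, and detects a clique from the load on one critical link. This encoding is classical in scheduling with precedence constraints; see Lenstra and Shmoys [3, Theorem 5.2]. For minimizing the number of late unit-time jobs, Lenstra and Rinnooy Kan [4] showed that hardness persists for chains; see also [3, Theorem 5.3]. Our theorem is the analogous restriction for TAPIM, where the restricted case turns out to be the easier one to verify.

The closest precedent for our argument lies in graph partitioning. Andreev and Räcke [5] reduce 3-Partition to balanced graph partitioning by replacing each number with a connected component of that size, so that a packing exists exactly when no component has to be cut. Moreira, Popp, and Schulz [6, Theorem 2] adapt their reduction to directed acyclic graphs. We borrow this idea. TAPIM does not charge for a cut dependency, and the step added here is to make the traffic rate register the cut.

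Bin packing has also been used to model server capacities in the placement of virtual network functions, for example by Zhang et al. [7]. In TAPIM every middlebox has unit size, so the capacities alone pose no packing problem. Finally, Amiri, Foerster, and Schmid [8] derive the hardness of routing through waypoints from Hamiltonian Cycle. Section V uses the same standard connection, and we claim no new idea there.

## III. PROBLEM STATEMENT

We use the model of [1], writing positions in place of its indicator variables.

The network is a directed graph. A node $v$ can host $sc[v]$ middleboxes. A link $(u,v)$ has a bandwidth capacity $bc[u,v]$, an existing load $load[u,v]$, and a weight $weight(u,v,l)$ that is non-decreasing in the load $l$.

A flow has a source, a destination, an initial rate $t$, and a set $M$ of required middleboxes. A middlebox $m$ multiplies the rate by $ratio[m]$. The set $M$ carries a strict partial order, in which $m\leftarrow m'$ means that $m'$ depends on $m$. The order consists of *disjoint chains* if $M$ can be partitioned into totally-ordered sets with no dependencies between different sets.

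A solution consists of a path $v_1,\dots,v_n$ from the source to the destination, on which nodes may repeat, and a position $place(m)\in\{1,\dots,n\}$ for each $m\in M$. The rate of the flow on the $i$-th link is

$$
t_i=t\prod_{m:\ place(m)\le i} ratio[m]. \tag{1}
$$

The objective is to minimize the path cost

$$
\sum_{i=1}^{n-1} weight\bigl(v_i,v_{i+1},\,t_i+load[v_i,v_{i+1}]\bigr). \tag{2}
$$

A solution is *feasible* if it satisfies the space, bandwidth, and dependency constraints:

$$
\bigl|\{m: v_{place(m)}=v\}\bigr|\le sc[v]\quad\text{for each node } v, \tag{3}
$$

$$
load[u,v]+\sum_{i:\ (v_i,v_{i+1})=(u,v)}t_i\le bc[u,v]\quad\text{for each link }(u,v), \tag{4}
$$

$$
place(m)\le place(m')\quad\text{whenever } m\leftarrow m'. \tag{5}
$$

The path is *predetermined* if it is part of the input, so that only $place$ remains to be chosen.

## IV. MIDDLEBOX PLACEMENT WITH PREDETERMINED PATHS

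We first prove the main theorem, then compare the proof with the Clique reduction, and finally record its consequences.

### A. Partially-Ordered Middlebox Set

**Theorem 1.** *With a predetermined path and a partially-ordered middlebox set, TAPIM is NP-hard. This holds even if the order consists of disjoint chains, every ratio is $2$ or $1/2$, all nodes have the same space capacity, bandwidth is unlimited, and the weight of every link equals its load.*

*Proof.* The Bin Packing problem asks whether items of positive integer sizes $a_1,\dots,a_q$ can be assigned to $n$ bins so that each bin receives total size at most $B$. It is NP-complete even when all numbers are written in unary [9, problem SR1]. From a unary instance, we build the following TAPIM instance in polynomial time.

1) The path has $n$ distinct nodes, each of space capacity $2B$. Every link has unlimited bandwidth, no existing load, and weight equal to its load. The initial rate is $t=1$.

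2) For each item $j$, there is a separate chain consisting of $a_j$ middleboxes of ratio $2$ followed by $a_j$ middleboxes of ratio $1/2$.

We claim that a feasible placement of cost at most $n-1$ exists if and only if the items can be packed.

Fix a placement satisfying (5), and say that a link *cuts* a chain if the chain has middleboxes on both sides of the link. By (5), the part of a chain placed before a link is a prefix of that chain. The ratios in this prefix multiply to $1$ if it is empty or the whole chain, and to at least $2$ otherwise. By (1), a link therefore has weight $1$ if it cuts no chain, and weight at least $2$ otherwise. Since there are $n-1$ links, the cost is at most $n-1$ exactly when every chain lies on a single node.

Any assignment of whole chains to nodes satisfies (5). It satisfies (3) exactly when the lengths $2a_j$ on each node sum to at most $2B$, that is, when it packs the items into $n$ bins of size $B$. This proves the claim. ∎

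No rate in this construction exceeds $2^{|M|}$, so that number can serve as the bandwidth capacity if a finite value is required.

### B. Comparison with the Clique Reduction

To detect a clique of size $k$, the construction in [1] gives the vertex middleboxes ratio $2$ and the edge middleboxes ratio $2^{-k/\binom k2}$. It then puts a threshold weight on the link at position $k+\binom k2$.

Its verification, which [1] omits, runs as follows. If $x$ vertices and $y$ edges precede the critical link, the capacities force $x+y=k+\binom k2$. The threshold gives $x\le ky/\binom k2$. Together these yield $x\le k$ and $y\ge\binom k2$, and the dependencies then force a clique. In the other direction, a clique is extended to a valid order of all the middleboxes. The edge ratio is irrational for $k\ge4$, so one also rescales the ratios, say to $2^{k-1}$ and $1/4$, to obtain a rational instance.

The proof of Theorem 1 needs none of these steps. Its ratios are fixed, its links are all alike, and its feasible placements of cost $n-1$ are precisely the packings, so both directions follow at once.

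Each reduction takes one textbook NP-completeness result as given. The textbook derivation is longer for unary Bin Packing than for Clique, and we note that the reduction of [1] can itself be trimmed if one prefers to start from Clique [10]. Let the graph have at least $k\ge2$ vertices and $\binom k2$ edges. Keep the vertex and edge middleboxes and their dependencies, but give the edges ratio $1$. Send a unit flow over a single link as in Theorem 1, between nodes of capacities $|M|$ and $|M|-k-\binom k2$.

The cost is then $2^x$, where $x$ is the number of vertices on the first node. If $x\le k$, that node must also host at least $\binom k2$ edges, all joining those $x$ vertices, which gives a $k$-clique. Conversely, placing a $k$-clique on the first node and everything else on the second is feasible and costs $2^k$. This variant still needs a counting step, and it does not give hardness for chains.

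### C. Consequences

Small changes to the construction of Theorem 1 give the following statements. The third recovers the unit space capacities of the instances in [1].

**Corollary 1.** *Consider TAPIM with a predetermined path and an order consisting of disjoint chains.*

1) *Let $w$ be any fixed non-decreasing, rational-valued function with $w(1)<w(2)$. The problem is NP-hard when every link has weight function $w$.*

2) *When every link has bandwidth capacity $1$, it is NP-hard to decide whether a feasible placement exists.*

3) *The problem is NP-hard when every node has space capacity $1$, if each link may have either weight zero or weight equal to its load.*

4) *When the ratios may be arbitrary positive rationals written in binary, no polynomial-time algorithm approximates the minimum cost of feasible instances within a factor $2^{|M|}$, unless P = NP. This holds with unlimited bandwidth and weights equal to loads.*

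*Proof.* Recall that a link carries rate $1$ if it cuts no chain, and rate at least $2$ otherwise.

1) The cost is at most $(n-1)w(1)$ exactly when no chain is cut.

2) Constraint (4) holds exactly when no chain is cut.

3) Replace each node by a segment of $2B$ nodes of capacity $1$, joined by links of weight zero and unlimited bandwidth. Only the $n-1$ original links contribute to the cost, so it is at most $n-1$ exactly when every chain lies within one segment. A segment can host a collection of chains exactly when their total length is at most $2B$, because they can be laid out one after another.

4) We may assume that $n\ge2$ and $\sum_j a_j\le nB$, since the Bin Packing instance is otherwise trivial. A feasible placement then exists: list the chains one after another and fill the nodes in order. Replace the ratios $2$ and $1/2$ by $R$ and $1/R$, where $R=n2^{|M|}$ has polynomially many bits. If the items can be packed, the minimum cost is $n-1$. If they cannot, every feasible placement cuts a chain and costs at least $R>2^{|M|}(n-1)$. An approximation within a factor $2^{|M|}$ would distinguish the two cases. ∎

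## V. MIDDLEBOX PLACEMENT WITHOUT PREDETERMINED PATH

When the path must also be chosen, hardness requires no dependencies [1, Theorem 3]. The reduction in [1] splits each vertex in two and uses two kinds of links. Neither device is needed.

**Theorem 2.** *If the path is not predetermined, TAPIM is NP-hard even when the middlebox set is non-ordered and all ratios, space capacities, bandwidth capacities, and link weights equal $1$.*

*Proof.* It is NP-complete to decide whether a directed graph $G=(V,E)$ with $|V|\ge2$ has a Hamiltonian cycle [10]. We build a TAPIM instance as follows.

1) The network is $G$, with no existing load and with all capacities and link weights equal to $1$.

2) A flow of rate $1$ starts and ends at the same arbitrary vertex, and requires $|V|$ non-ordered middleboxes of ratio $1$.

The cost of a path is its number of links. By (3), a feasible path visits every vertex. A closed path that visits every vertex using at most $|V|$ links enters each vertex exactly once, and is therefore a Hamiltonian cycle. Conversely, a Hamiltonian cycle with one middlebox on each vertex is feasible and costs $|V|$. ∎

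## VI. CONCLUSIONS

A chain that expands a flow and then restores it adds to the path cost only when it is split between nodes. This observation identifies Bin Packing with a special case of TAPIM, and proves the NP-hardness theorem of Ma et al. for partially-ordered middleboxes on a predetermined path. It also shows that the hardness needs neither branching dependencies nor special link weights: disjoint chains with ratios $2$ and $1/2$ on a uniform path suffice.
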